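\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\npred}{\mathrm{npred}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbf{R}}

\title{Slack Scaling in Place of Slack Reset for Adaptive Cubic Regularisation Based on Interior-Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composite-step interior-point methods usually reset their slack variables after each step. The reset is what guarantees that an infeasible limit is stationary for the constraint violation. The adaptive cubic regularisation algorithm ARCBIP of Pei, Guo and Zhu has no reset, and we ask when its scaled cubic term can do the same job. Let the normal step be scaled by $Y^{-p}$, where $Y$ is the diagonal matrix of slacks and $p\ge1/2$; ARCBIP has $p=1$. For convergent runs, we prove that the reset can be omitted on all smooth problems if and only if $p=1/2$. For $p=1$ it can be omitted when the constraints are linear, however degenerate, but not when they are convex quadratic. On a convex problem with two variables, three constraints, a Slater point and a nondegenerate solution, ARCBIP with exact Hessians and exact steps converges from an open set of starting points to an infeasible point that is not stationary for the violation. No step of these runs is truncated or rejected.
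\end{abstract}

\noindent\textbf{Keywords:} Nonlinear constrained optimization, Interior-point method, Cubic regularisation, Slack reset, Affine scaling

\section{Introduction}

Inequality constrained models occur throughout science and engineering, often with no feasible starting point at hand. We consider
\begin{equation}\label{ori}
\underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ g(x)\le0,
\end{equation}
with smooth $f:\R^n\to\R$ and $g:\R^n\to\R^m$, and write $A(x)$ for the matrix whose columns are the constraint gradients. A local method cannot always find a feasible point. Its limit should at least be stationary for the violation $\frac12\|g(x)^+\|^2$, that is,
\begin{equation}\label{stat}
A(x)g(x)^+=0 .
\end{equation}
We call a limit \emph{spurious} if it violates \eqref{stat}.

W\"achter and Biegler \cite{WB} showed by a nonconvex example that line-search interior-point methods can have spurious limits. In their example the boundary forces the step lengths to zero. This failure was studied further by Benson et al.\ \cite{BSV}, Byrd et al.\ \cite{BMN}, and Sporre and Forsgren \cite{SF}. The composite-step trust-region method of Byrd, Gilbert and Nocedal \cite{BGN} is free of it. With slacks $y>0$, $Y=\diag(y)$ and residual $c=g(x)+y$, their analysis gives $Ac\to0$ and $Yc\to0$. This alone does not yield \eqref{stat}, since $y_i$ could tend to zero while $c_i$ stays negative. They exclude that possibility by the \emph{slack reset} $y\leftarrow\max\{y,-g(x)\}$, which keeps $c\ge0$. Curtis et al.\ \cite{CSW,CGRT} and, recently, Curtis, Khatti and Robinson \cite{CKR} use the same device.

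Pei, Guo and Zhu \cite{PGZ} replaced the trust region by the adaptive cubic term of Cartis, Gould and Toint \cite{CGT}. Their algorithm ARCBIP has no reset, yet \eqref{stat} is asserted for it in \cite[Remark 1(i) and Theorem 3(I)]{PGZ}. The later method of Pei et al.\ \cite{SOD} has no reset either. Its analysis assumes that $(A^T\ Y)$ has uniformly full rank, which rules out the situation just described.

There is a good reason to expect the reset to be superfluous: near a point with $y_i=0>c_i$, the normal step increases $y_i$. Sign arguments of this kind are standard for affine-scaling and Hessian barrier methods \cite{TBS,BMSS}, although related methods can linger near nonstationary boundary points \cite{CLS,DT}. In a composite-step method, however, the tangential step acts on the same slack and may undo the increase.

In this paper we determine which step prevails. We scale the slack part of the normal step by $Y^{-p}$, $p\ge1/2$. The value $p=1$ is Dikin's scaling \cite{Dikin}, used in all the composite-step methods above, and $p=1/2$ is the exponent of Coleman and Li \cite{CL}. For convergent runs with bounded Hessian approximations we obtain the following.
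\begin{itemize}
\item For $p=1/2$, no smooth problem has a spurious limit (Theorem \ref{thm:half}). For every $p>1/2$, some polynomial problem has one (Theorems \ref{thm:convex} and \ref{thm:mid}).
\item For $p=1$, no linearly constrained problem has a spurious limit (Theorem \ref{thm:lin}). A problem with convex quadratic constraints has one (Theorem \ref{thm:convex}), so the assertion in \cite{PGZ} fails in general.
\end{itemize}
The last failure differs from that of \cite{WB} in three respects. The problem is convex. The steps are regularised and need not satisfy the linearised constraints. Finally, every iteration is very successful and the fraction to the boundary rule is never active.

Section \ref{sec:alg} states the algorithm, Section \ref{sec:conv} proves the convergence results, and Section \ref{sec:ex} gives the counterexamples. Section \ref{sec:concl} concludes. The lemmas are proved in the Appendix.

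Norms are Euclidean, $e$ is the vector of ones, $g^+=\max\{g,0\}$, and $\circ$ is the componentwise product. The subscripts $0,k,N$ count iterations and are usually suppressed, while $i,j,1,2,3$ on a vector denote components. A prime marks a value at the trial point. We write $a\lesssim b$ if $a\le Cb$ for a constant $C>0$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{ARCBIP with a General Slack Scaling}\label{sec:alg}

\subsection{Solving Barrier Problems}

Fix $\mu>0$ and let $z=(x,y)$. The barrier problem is to minimize $\varphi(z):=f(x)-\mu\sum_i\ln y_i$ subject to $c(z):=g(x)+y=0$. For a step $d=(d_x,d_y)$ and a symmetric matrix $B$, put
\[
s:=Y^{-1}e,\qquad \hat d:=Y^{-1}d_y,\qquad Dd:=(d_x,\hat d),\qquad
\psi(d):=\nabla\varphi^Td+\tfrac12d_x^TBd_x+\tfrac\mu2\|\hat d\|^2 .
\]
The trial step is $d=n+t$ and the trial point is $z'=z+d$.

\subsubsection{Normal Step}
Let $p\ge1/2$, $q:=2p-1$, $J:=(A^T\ \ Y^p)$ and $\tilde\sigma:=\sigma/\xi^3$. The normal step is $n=(u_x,Y^pu_y)$, where $u$ solves the strictly convex problem
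\begin{equation}\label{normal}
\underset{u}{\text{minimize}}\ \ \tfrac12\|c+Ju\|^2+\tfrac13\tilde\sigma\|u\|^3\qquad\text{subject to}\ \ Y^pu_y\ge-\xi\tau y .
\end{equation}
We write $r:=c+Ju$, $\Delta:=\|c\|-\|r\|$ and $\omega:=\|J^Tc\|$.

\subsubsection{Tangential Step}
The tangential step is a global solution of
\begin{equation}\label{tang}
\underset{t}{\text{minimize}}\ \ \psi(n+t)+\tfrac13\sigma\|Dt\|^3\qquad\text{subject to}\ \ A^Tt_x+t_y=0,\ \ \hat n+\hat t\ge-\tau e .
\end{equation}
A vector satisfying the equality constraint is called \emph{tangential}. Put $\beta:=\sigma\|Dt\|$. When no bound is active, the first-order condition is
\begin{equation}\label{tkkt}
\nabla f+Bd_x+\beta t_x+A\pi=0,\qquad \pi:=Y^{-1}(\mu e-\mu\hat d-\beta\hat t).
\end{equation}

\subsubsection{Merit Function}
Let $\ared$ be the decrease of $\varphi+\nu\|c\|$ from $z$ to $z'$, and define
\[
M:=\psi(d)+\tfrac13\sigma\|Dd\|^3,\qquad \pred:=\nu\Delta-M,\qquad
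\npred:=\Delta-\frac{\tilde\sigma\|u\|^3}{\max\{3,\frac32\|c\|\}},
\]
\begin{equation}\label{nu}
\tilde\nu:=\max\left\{\frac{M}{\Delta-\delta\,\npred},\ \frac{\frac13\sigma(\|Dd\|^3-\|Dt\|^3)}{\Delta-\frac12\npred}\right\}.
\end{equation}
Denote the Taylor remainders by $R_f:=f(x')-f(x)-\nabla f^Td_x$ and $R_g:=c'-r$. Since $\hat d_i-\ln(1+\hat d_i)\le\hat d_i^2/(1-\tau)$, we have
\begin{equation}\label{err}
\pred-\ared\le R_f-\tfrac12d_x^TBd_x+\tfrac{\mu}{1-\tau}\|\hat d\|^2+\nu\|R_g\| .
\end{equation}

\subsection{Description of the Algorithm}

\noindent\textbf{Algorithm ARCBIP$(p)$, inner iteration.} Choose $z_0$ with $y_0>0$, $\nu>0$, $0<\hat\sigma_{\min}\le\sigma_0$, $0<\eta_1\le\eta_2<1<\gamma_1<\gamma_2$ and $\xi,\tau,\delta,\gamma_3\in(0,1)$. Repeat the following steps.
\begin{description}
\item[Step 1.] Compute $n$ from \eqref{normal} and $t$ from \eqref{tang}.
\item[Step 2.] If $c\ne0$ and $\tilde\nu>\nu$, replace $\nu$ by $\max\{\tilde\nu,1.5\nu\}$.
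\item[Step 3.] If $\pred=0$, stop; $z$ is then stationary for the barrier problem. Otherwise put $\rho:=\ared/\pred$, and accept $z'$ if $\rho\ge\eta_1$.
\item[Step 4.] Take the next $\sigma$ in $[\max\{\hat\sigma_{\min},\gamma_3\sigma\},\sigma]$ if $\rho\ge\eta_2$ (a \emph{very successful} iteration), in $[\sigma,\gamma_1\sigma]$ if $\eta_1\le\rho<\eta_2$, and in $[\gamma_1\sigma,\gamma_2\sigma]$ otherwise.
\end{description}

For $p=1$ and $\|c\|\le2$, this is the inner iteration of \cite{PGZ} with exactly solved subproblems. The denominator in $\npred$ is always $3$ there; we enlarge it only to keep $\npred$ positive for large residuals. The inner loop of \cite{PGZ} ends when an error measure, which is at least $\|c\|$, drops to a given multiple $a\mu$ of $\mu$. A \emph{run} is the sequence generated without this test.

Let $\lambda(z)$ minimize $\|\nabla f+A\lambda\|^2+\|Y\lambda-\mu e\|^2$. By \emph{exact Hessians} we mean $B=\nabla^2f+\sum_i\lambda_i\nabla^2g_i$, with $\lambda_0=\lambda(z_0)$ and either $\lambda_k=\lambda(z_k)$ or, as in \cite{PGZ}, $\lambda_k=\lambda(z_{k-1})$. These estimates will be positive wherever we use them.

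\section{Convergence without a Slack Reset}\label{sec:conv}

This section uses the following assumptions, and its estimates refer to $k\to\infty$.

\medskip
\noindent\textbf{(AS1)}\quad The first derivatives of $f$ and $g$ are locally Lipschitz continuous.

\smallskip
\noindent\textbf{(AS2)}\quad The run is infinite, $\{B_k\}$ is bounded, and $z_k\to z^*=(x^*,y^*)$. We put $c^*:=g(x^*)+y^*$.

\subsection{Preliminary Results}

The first lemma needs neither assumption.

\begin{lemma}\label{lem:normal}
Let $c\ne0$. Then $u\neq0$, and with $\alpha:=1/(\tilde\sigma\|u\|)$,
\begin{gather}
n_x=-\alpha Ar,\qquad \hat n_i=\max\{-\alpha y_i^qr_i,\,-\xi\tau\},\label{nform}\\
\tilde\sigma\|u\|^2\le\omega,\qquad \|c\|\Delta\ge\tfrac12(\|c\|^2-\|r\|^2)\ge\tilde\sigma\|u\|^3+\tfrac12\|Ju\|^2 .\label{nbound}
\end{gather}
The same holds, without the maximum, if the bounds in \eqref{normal} are removed. After Step 2,
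\begin{equation}\label{predlow}
\pred\ge\delta\nu\Delta/3 .
\end{equation}
\end{lemma}

See Appendix \ref{a1}. The next two lemmas adapt arguments of \cite{BGN,PGZ} to general $p$. Appendices \ref{a2} and \ref{a3} contain their proofs.

\begin{lemma}\label{lem:est}
Let (AS1)--(AS2) hold.
\begin{enumerate}
\item[(a)] $\|c\|\Delta\gtrsim\min\{\omega^2,\omega^{3/2}\sigma^{-1/2}\}$ and $\|Dt\|^2\lesssim(1+\|\hat n\|)/\sigma$.
\item[(b)] If $\hat n=O(\sigma^{-1/2})$, then $Dt$ and $Dd$ are $O(\sigma^{-1/2})$ and $\pred-\ared\lesssim(1+\nu)/\sigma$. For affine $g$, the factor $1+\nu$ can be dropped.
\item[(c)] Suppose that $Dn=o(\sigma^{-1/2})$ and that, for a fixed $\epsilon>0$ and all large $k$, some tangential $\bar t$ has $\|D\bar t\|=1$ and $\nabla\varphi^T\bar t\le-\epsilon$. Then $\pred\ge-M\gtrsim\sigma^{-1/2}$.
\item[(d)] If $1-\rho\lesssim\sigma^{-1/2}$, then $\{\sigma_k\}$ is bounded and infinitely many steps are accepted.
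\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:scaled}
Let (AS1)--(AS2) hold. Then $\omega\to0$, so that $A(x^*)c^*=0$ and $y^*\circ c^*=0$. If $c^*=0$ and the active constraint gradients at $x^*$ are linearly independent (LICQ), then $y^*>0$ and $z^*$ is stationary for the barrier problem.
\end{lemma}

If $c^*\ge0$, then $y^*\circ c^*=0$ gives $c^*=g(x^*)^+$, and the limit is not spurious. So we must exclude an index $i$ with $c_i^*<0$. For such an index, Lemma \ref{lem:scaled} and \eqref{nbound} give
\begin{equation}\label{bad}
y_i\to0,\qquad u=o(\sigma^{-1/2}),\qquad r\to c^*,\qquad \sigma^{-1/2}=o(\alpha).
\end{equation}

\subsection{General Constraints with $p=1/2$}

\begin{theorem}\label{thm:half}
Let $p=1/2$ and let (AS1)--(AS2) hold. Then $c^*=g(x^*)^+$ and $A(x^*)g(x^*)^+=0$. If $x^*$ is feasible and satisfies LICQ, then $y^*>0$ and $z^*$ is stationary for the barrier problem.
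\end{theorem}

\begin{proof}
Suppose that $c_i^*<0$. As $q=0$, relations \eqref{nform} and \eqref{bad} give $\hat n_i\ge\alpha|c_i^*|/2$ for large $k$, and $\|\hat n\|\lesssim\alpha$. By Lemma \ref{lem:est}(a), \eqref{bad} and $\sigma\ge\hat\sigma_{\min}$,
\[
\frac{\|Dt\|^2}{\alpha^2}\lesssim\frac1{\alpha^2\sigma}+\frac1{\alpha\sigma}\to0 .
\]
Hence $\hat d_i>0$ for all large $k$, which contradicts $y_i\to0$. Thus $c^*\ge0$, and Lemma \ref{lem:scaled} completes the proof.
\end{proof}

\subsection{Linear Constraints with $p=1$}

For $p=1$ the relative increase is only $\hat n_i\asymp\alpha y_i$, and a single tangential step can outweigh it. We therefore bound the accumulated effect of the tangential steps. The following lemma, proved in Appendix \ref{a4}, lets us linearise the update of $s=Y^{-1}e$.

\begin{lemma}\label{lem:center}
Let $p=1$, let $g$ be affine, and let (AS1)--(AS2) hold. If $c_i^*<0$ for some $i$, then $\hat d\to0$ along the accepted steps.
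\end{lemma}

We also use the bound of Stewart \cite{Stewart} and Todd \cite{Todd}: if $A$ has full row rank, then $\Omega A^T(A\Omega A^T)^{-1}$ is bounded over all positive diagonal $\Omega$. After deleting dependent rows, it follows that every matrix $A$ has a constant $\bar\chi>0$ such that
\begin{equation}\label{dst}
\|\zeta\|\le\bar\chi\|A\zeta\|\qquad\text{for all positive diagonal $\Omega$ and all }\zeta\in\mathrm{range}(\Omega A^T).
\end{equation}

\begin{theorem}\label{thm:lin}
Let $p=1$, let $g$ be affine, and let (AS1)--(AS2) hold. Then the conclusions of Theorem \ref{thm:half} hold. In particular, $x^*$ minimizes $\|g(x)^+\|$, and it is feasible whenever \eqref{ori} is.
\end{theorem}

\begin{proof}
Suppose that $c_i^*<0$. Then $s_i\to\infty$, so infinitely many steps are accepted. We consider only those. By \eqref{bad} and Lemma \ref{lem:center}, all bounds are eventually inactive. By Lemma \ref{lem:est}(b) and \eqref{bad}, $n_x$, $t_x$ and $d_x$ are $o(\alpha)$. Put
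\[
\zeta:=Y^{-2}t_y=-Y^{-2}A^Tt_x,\qquad G:=\nabla f+\mu As,\qquad \vartheta:=\mu/(\mu+\beta)\in(0,1].
\]
Since $Y^{-2}n_y=-\alpha r$ and $\hat d\to0$,
\begin{equation}\label{supd}
s'-s=\alpha r-\zeta+o(\alpha+\|\zeta\|).
\end{equation}
In \eqref{tkkt} we have $\pi=\mu s+\mu\alpha r-(\mu+\beta)\zeta$. Using $\alpha Ar=-n_x$ and $\vartheta\beta\le\mu$, we get
\begin{equation}\label{Azeta}
\mu A\zeta=\vartheta(G-\mu n_x+Bd_x+\beta t_x)=\vartheta G+o(\alpha).
\end{equation}
The change in $\nabla f$ is $o(\alpha)$ and $A$ is constant. Hence \eqref{supd} and \eqref{Azeta} give $G'=(1-\vartheta)G+o(\alpha+\|\zeta\|)$. By \eqref{dst} and \eqref{Azeta}, $\vartheta\|G\|\ge\mu\|\zeta\|/\bar\chi-o(\alpha)$. For large $k$ we therefore have
\[
\|G'\|\le\|G\|-\frac{\mu}{2\bar\chi}\|\zeta\|+o(\alpha),\qquad
s_i'\le s_i+\alpha c_i^*+2\|\zeta\|+o(\alpha).
\]
It follows that $s_i+(4\bar\chi/\mu)\|G\|$ eventually decreases, which contradicts $s_i\to\infty$. Thus $c^*\ge0$ and Lemma \ref{lem:scaled} applies. The last assertion holds because $\|g(x)^+\|^2$ is convex.
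\end{proof}

\section{Counterexamples}\label{sec:ex}

\subsection{Preliminary Results}

Both examples have variables $x=(v,w)\in\R^2$ and the form
\begin{equation}\label{family}
f=-Kw,\qquad g=\bar c+v\,b+\frac{w^l}{l}\,h,
\end{equation}
where $\bar c,b,h\in\R^3$ satisfy $b\ne0$, $b^T\bar c=0$, $\bar c_1>0$ and $H:=h^T\bar c>0$. We put $\kappa:=w^{l-1}+y_1^p$ and consider points with
\begin{equation}\label{near}
w>0,\qquad y_1=\max_iy_i,\qquad |b^Tc|\le\kappa .
\end{equation}
The estimates of this section refer to $\kappa\to0$. They are uniform over the region under discussion, over $\sigma\in[\hat\sigma_{\min},\sigma_0]$ and over $\nu$. Note that $\sigma$ stays in this interval while the iterations are very successful.

\begin{lemma}\label{lem:family}
Let \eqref{near} hold.
\begin{enumerate}
\item[(a)] We have $z\to0$, and the solution of \eqref{normal} without bounds satisfies
\[
\|u\|\asymp\kappa^{1/2},\quad \alpha\asymp\kappa^{-1/2},\quad n_w=-\alpha w^{l-1}(H+o(1)),\quad \hat n_i=-\alpha y_i^q(\bar c_i+o(1)).
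\]
\item[(b)] Suppose that this solution obeys the bounds and that, for some $\eps=\eps(z)>0$,
\[
\nabla\varphi^Td\gtrsim\eps,\qquad\|\hat d\|^2=o(\eps),\qquad d_x^TBd_x\ge-o(\eps),\qquad R_g=o(\kappa^{3/2}).
\]
Then $\rho\ge1-o(1)$ and $b^Tc'=o(\kappa)$.
\end{enumerate}
\end{lemma}

See Appendix \ref{a5} for the proof.

\subsection{A Convex Problem for $p\ge1$}

For $\gamma>0$ and $K\ge10\mu$, consider
\begin{equation}\label{P1}
\text{minimize}\ \ -Kw\qquad\text{subject to}\quad \gamma+v+\tfrac32w^2\le0,\quad v-3\gamma\le0,\quad -2\gamma-v+\tfrac12w^2\le0 .
\end{equation}
This is \eqref{family} with $l=2$, $\bar c=\gamma(1,-3,-2)$, $b=(1,1,-1)$, $h=(3,0,1)$ and $H=\gamma$. The feasible set is a compact lens between two parabolas. It has interior points and satisfies LICQ everywhere. Its upper corner is the unique solution, and both active multipliers there are positive. The origin is infeasible and
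\[
A(0)g(0)^+=(\gamma,0)\ne0 .
\]

The mechanism is as follows. The normal step lowers $w$ to reduce $g_1$. The tangential step, driven by the objective, restores $w$ and uses up slack in doing so. It removes more from $y_2+y_3$ than the normal step has added.

To make this precise, define
\begin{gather*}
P:=y_1+y_3,\qquad Q:=y_2+y_3,\qquad \eps:=\frac{Q+P^q}{(Q+P^p)^{1/2}},\\
\theta_1:=y_2\,b^Ts,\qquad\theta_2:=\mu w\,h^Ts-K,\qquad\Theta:=\theta_2/\eps^{3/4}.
\end{gather*}
Thus $\nabla f+\mu As=(\mu\theta_1/y_2,\theta_2)$. For small $\bar P>0$, let
\[
\mathcal R:=\bigl\{z:\ y>0,\ \ P\le\bar P,\ \ Q\le\tfrac{11}{96}P,\ \ |b^Tc|\le\kappa,\ \ |\theta_1|\le\eps,\ \ |\Theta|\le1\bigr\}.
\]

\begin{lemma}\label{lem:trap}
Let $p\ge1$, let $\bar P$ be small enough, let $z\in\mathcal R$, and let $B=\diag(0,\ell)$ with $\ell\ge0$. Then $\|z\|\asymp P$, no bound in \eqref{normal} or \eqref{tang} is active, and $\hat d=O(\eps^{3/4})$ uniformly in $\ell$. Moreover:
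\begin{enumerate}
\item[(a)] If $|\Theta'|\le1$, then the iteration is very successful, $z'\in\mathcal R$, and $P-P'\asymp(Q^2+P^{2p})(Q+P^p)^{-1/2}$.
\item[(b)] If $\ell=h^T\lambda$ with $\|Y\lambda-\mu e\|\le\eps^{1/2}$, then $|\Theta'|\le1$.
\item[(c)] If $\ell=0$ and $|\Theta|=1$, then $\Theta\Theta'<-1$.
\end{enumerate}
\end{lemma}

Appendix \ref{a6} contains the proof. Call $\{\sigma_k\}$ \emph{prescribed} if it is fixed in advance and obeys the rule for very successful iterations. An example is $\sigma_{k+1}=\max\{\hat\sigma_{\min},\gamma_3\sigma_k\}$.

\begin{theorem}\label{thm:convex}
Apply ARCBIP$(p)$, with $p\ge1$ and any admissible parameters, to \eqref{P1}.
\begin{enumerate}
\item[(I)] With exact Hessians, there is a nonempty open set of starting points from which every iteration is very successful, no fraction to the boundary bound is active, and $z_k\to0$. The limit is infeasible and spurious. For $p=1$, $\|z_k\|\asymp k^{-2}$.
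\item[(II)] With $B_k\equiv0$ and any prescribed $\{\sigma_k\}$, some starting point has the same properties.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a small $\bar y>0$ with $\bar y_2=\bar y_1/32$ and $\bar y_3=\bar y_1/33$. Then $\theta_1=0$ and $Q<\frac{11}{96}P$. Let $w$ vary so that $\Theta$ runs through $[-1,1]$, and determine $v$ from $b^Tc=0$. This gives an arc in $\mathcal R$. Its point with $\Theta=0$ is an interior point of $\mathcal R$.

(I) The vector $\tilde\lambda=\mu(s_1,s_3-s_1,s_3)$ satisfies $\nabla f+A\tilde\lambda=(0,\theta_2)$ and $Y\tilde\lambda-\mu e=(0,-\mu\theta_1,0)$. Hence $\|Y\lambda(z)-\mu e\|=O(\eps^{3/4})$ on $\mathcal R$. Since $\hat d=O(\eps^{3/4})$, we also have $\|Y'\lambda(z)-\mu e\|=O(\eps^{3/4})$ and $\eps'/\eps\to1$. So both the current and the lagged multiplier satisfy the hypothesis of Lemma \ref{lem:trap}(b). By induction and Lemma \ref{lem:trap}(a), every run started in $\mathcal R$ stays there and is very successful.

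Since $P-P'\gtrsim P^{2p}$, we obtain $P_k\to0$ and hence $z_k\to0$. For $p=1$ we have $P-P'\asymp P^{3/2}$, which gives $P_k\asymp k^{-2}$.

(II) We use a shooting argument. Call a path in $\mathcal R$ \emph{crossing} if $\Theta=1$ at one end and $\Theta=-1$ at the other. For fixed $\sigma$ the map $z\mapsto z'$ is continuous on $\mathcal R$, because both subproblems are strictly convex and coercive. By Lemma \ref{lem:trap}(c), every crossing path has a closed subpath along which $\Theta'$ passes from one end of $[-1,1]$ to the other without leaving that interval. By Lemma \ref{lem:trap}(a), the steps from this subpath are very successful and its image is again crossing.

Starting from the arc above and using $\sigma_0,\sigma_1,\dots$ in turn, we obtain nested nonempty compact subarcs. The run from a common point stays in $\mathcal R$ and converges as in (I).
\end{proof}

\begin{remark}
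Take $p=1$ and $\gamma=1/2$. Then $\|c_k\|$ stays near $\sqrt{3.5}<2$, so the iteration is that of \cite{PGZ}, and its inner loop never ends if $a\mu\le1$. The exact Hessians in (I) are unbounded. The run in (II) satisfies all the assumptions of \cite{PGZ}, with orthonormal null-space bases, and so it contradicts Remark 1(i) and Theorem 3(I) there.

The steps also meet the three conditions imposed in \cite{PGZ}. The range space condition follows from \eqref{nform}, and the tangential Cauchy condition from optimality. The last inequality of \eqref{nbound} holds for the normal Cauchy point as well. So $u$ attains at least $2/3$ of the Cauchy decrease in $\|c+Ju\|^2$, and hence at least $1/3$ of that in $\|c+Ju\|$. As $\npred\ge\Delta/3$, the normal Cauchy condition holds with constant $1/9$.
\end{remark}

The starting points above have small slacks. On nonconvex problems, the initialisation $y_0=e$ of \cite{PGZ} gives no protection either.

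\begin{corollary}\label{cor}
Let $p\ge1$ and let $\{\sigma_k\}$ be prescribed. For either choice of Hessians in Theorem \ref{thm:convex}, there is a feasible $C^\infty$ problem with a run that has $y_0=e$ and $g(x_0)+y_0>0$, and converges to a spurious limit.
\end{corollary}

\begin{proof}
Take $N$ large and put $y_k:=\bar y^{\,k/N}$ componentwise for $0\le k\le N$. The relative change $\hat n=\bar y^{1/N}-e$ is negative and as small as we wish. Let $z_N=(x_N,\bar y)$ be a starting point supplied by Theorem \ref{thm:convex} for $\sigma_N,\sigma_{N+1},\dots$. For $k<N$, put
\[
x_k:=x_{k+1}-(0,\sqrt{K/\sigma_k}),\qquad u_k:=Y_k^{1-p}\hat n,\qquad c_k:=-(\tilde\sigma_k\|u_k\|Y_k^{-p}+Y_k^p)u_k>0 .
\]
For small $\bar P$ these points are distinct and lie away from the projection of $\mathcal R$. Modify \eqref{P1} in small disjoint discs around them, so that $g\equiv c_k-y_k$ and $f=F_k-Kw$ near $x_k$.

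At $z_k$ we have $A=0$ and $B=0$. The optimality conditions show that $n=(0,y_{k+1}-y_k)$ and $t=(x_{k+1}-x_k,0)$. The constants $F_k$ affect neither $\pred$ nor $\nu$, so we can choose them backwards to make $\rho_k\ge1$. Finally, $\lambda(z_{N-1})=\mu Y_{N-1}^{-1}e$ satisfies the hypothesis of Lemma \ref{lem:trap}(b) at $z_N$ when $N$ is large.
\end{proof}

\subsection{A Polynomial Problem for $1/2<p<1$}

Choose an odd integer $l\ge5$ with $l>1/(1-p)$, and take \eqref{family} with
\begin{equation}\label{P2}
K=0,\qquad\bar c=\gamma(2,0,-1),\qquad b=(1,-1,2),\qquad h=(3,0,-1).
\end{equation}
The vectors $b,h$ span the plane orthogonal to $\varpi:=(1,7,3)$, and $\varpi^T\bar c=-\gamma$. So $g$ is a homeomorphism onto the plane $\varpi^Tg=-\gamma$, and the feasible set is a curved triangle with interior points. LICQ holds on it, since $w\ne0$ there and the pairs $(b_i,h_i)$ are pairwise independent. At the origin, $A(0)g(0)^+=(2\gamma,0)\ne0$.

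\begin{theorem}\label{thm:mid}
Apply ARCBIP$(p)$, with $1/2<p<1$ and any admissible parameters, to \eqref{P2}. Suppose that $\|B_k\|\le\bar B$ for a given $\bar B$. Then there is a nonempty open set of starting points from which every iteration is very successful, no fraction to the boundary bound is active, and $z_k$ tends to the spurious limit $0$.
\end{theorem}

\begin{proof}
In this proof, put
\begin{gather*}
P:=\tfrac13\varpi^Ty,\qquad\theta:=\varpi\circ y/P-e,\qquad Z:=P^q/w^{l-2},\qquad\eps:=w^{(l-3)/2},\\
\Gamma:=\tfrac13\textstyle\sum_i\varpi_i^{-q}\bar c_i=\tfrac\gamma3(2-3^{-q})>0,\qquad \bar Z:=(l-2)H/(q\Gamma).
\end{gather*}
We show that, for small $\bar w$, the region
\[
0<w\le\bar w,\qquad \bar Z/2\le Z\le2\bar Z,\qquad\|\theta\|\le\eps,\qquad|b^Tc|\le\kappa
\]
is invariant. It has interior points, and \eqref{near} holds on it.

The choice of $l$ means that $l-2>lq$. So $P=o(w^l)$ and $P^p=(P^qP)^{1/2}=o(w^{l-1})$. Hence $\kappa\asymp w^{l-1}$ and $\alpha P^q\asymp\alpha w^{l-2}\asymp\eps$. By Lemma \ref{lem:family}(a), the normal bounds are inactive and
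\begin{equation}\label{n2}
\hat n=O(\eps),\qquad n_x=O(w\eps),\qquad e^T\hat n=-3\alpha P^q(\Gamma+o(1)).
\end{equation}

Tangential steps have $t_y=-t_vb-w^{l-1}t_wh$. They are parametrised by $\hat t\perp e+\theta$, and $\|t_x\|\lesssim Pw^{1-l}\|\hat t\|=o(w\|\hat t\|)$. Since $-e^T\hat t=\theta^T\hat t$, the objective of \eqref{tang} equals, up to a constant,
\[
\tfrac\mu2\|\theta+\hat n+\hat t\|^2+\tfrac12d_x^TBd_x+\tfrac13\sigma\|Dt\|^3 .
\]
This is uniformly strongly convex in $\hat t$, with gradient $O(\eps)$ at $\hat t=0$. So $\hat t=O(\eps)$, $t_x=o(w\eps)$, and the bounds are inactive.

At the minimizer, the last two terms have gradient $o(\eps)$. Hence the projection of $\theta+\hat d$ onto $(e+\theta)^\perp$ is $o(\eps)$, that is, $\theta+\hat d=\varsigma e+o(\eps)$ with $\varsigma=O(\eps)$. It follows that
\[
\varpi\circ y'/P=(e+\theta)\circ(e+\hat d)=(1+\varsigma)e+o(\eps),
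\]
and so $\theta'=o(\eps)$. Since $\varpi^Tt_y=0$, relation \eqref{n2} and Lemma \ref{lem:family}(a) give
\[
P'/P=1-\alpha P^q(\Gamma+o(1)),\qquad w'/w=1-\alpha w^{l-2}(H+o(1)).
\]
Therefore $\ln(Z'/Z)=q\Gamma\alpha w^{l-2}(\bar Z-Z+o(1))$. This tends to zero and points inwards near both ends of $[\bar Z/2,2\bar Z]$.

Finally, $\nabla\varphi^Td=-\mu e^T\hat n+\mu\theta^T\hat t\asymp\eps$. Both $\|\hat d\|^2$ and $d_x^TBd_x$ are $O(\eps^2)$, and $R_g=O(w^l\eps^2)=O(\eps\kappa^{3/2})$. By Lemma \ref{lem:family}(b), the iteration is very successful and $b^Tc'=o(\kappa)$. As $\eps'/\eps$ and $\kappa'/\kappa$ tend to $1$, the region is invariant. From $w-w'\asymp w\eps$ we get $w_k\to0$, and hence $z_k\to0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Among the scalings $Y^{-p}$ with $p\ge1/2$, only $p=1/2$ excludes spurious limits on all smooth problems without a slack reset. Dikin's scaling excludes them for linear constraints, with no constraint qualification, but not for convex quadratic constraints.

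The positive results concern convergent runs and exactly solved subproblems. We have not determined the accumulation points of nonconvergent runs. The trapping regions depend on $\hat\sigma_{\min}$ and may be very small, and we make no claim about how often the failure occurs in computation. It remains open whether convex constraints admit spurious limits when $1/2<p<1$.

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem:normal}}\label{a1}
\begin{proof}
The point $0$ is interior to the feasible set of \eqref{normal} and $J^Tc\ne0$, so $u\neq0$. The gradient at $u$ is $J^Tr+u/\alpha$. Hence $u$ is the projection of $-\alpha J^Tr$ onto the feasible set, which is \eqref{nform}. Since $-u$ is a feasible direction,
\[
\tilde\sigma\|u\|^3\le-r^TJu\le-c^TJu\le\omega\|u\| .
\]
Also $\|c\|\Delta-\frac12\Delta^2=\frac12(\|c\|^2-\|r\|^2)=-r^TJu+\frac12\|Ju\|^2$. This proves \eqref{nbound}, with or without bounds. Thus $\Delta/3\le\npred\le\Delta$, and $\nu\ge\tilde\nu$ gives $\pred\ge\delta\nu\,\npred\ge\delta\nu\Delta/3$.
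\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}\label{a2}
\begin{proof}
(a) For $\omega>0$, let $\varsigma$ be a small fixed multiple of $\min\{1,(\sigma\omega)^{-1/2}\}$. The point $-\varsigma J^Tc$ is feasible in \eqref{normal}, because $Y^qc$ is bounded. It lowers the objective by at least
\[
\varsigma\omega^2\bigl(1-\tfrac12\varsigma\|J\|^2-\tfrac13\tilde\sigma\varsigma^2\omega\bigr)\ge\tfrac12\varsigma\omega^2 .
\]
With \eqref{nbound}, this gives the first bound. Comparison with $t=0$ in \eqref{tang} gives $\sigma\|Dt\|^3\lesssim(1+\|\hat n\|)\|Dt\|+\|Dt\|^2$. The second bound follows because $\sigma\ge\hat\sigma_{\min}$.

(b) By \eqref{nbound}, $n_x=O(\sigma^{-1/2})$. Now use (a) and \eqref{err}, noting that $R_g=0$ for affine $g$.

(c) For a small fixed $\varsigma>0$, the step $\varsigma\sigma^{-1/2}\bar t$ is feasible in \eqref{tang}. Its value is at most $(-\epsilon\varsigma+C\varsigma^2+o(1))\sigma^{-1/2}$, with $C$ independent of $\varsigma$. By (b), $M$ differs from the optimal value by
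\begin{equation}\label{cubdiff}
\tfrac13\sigma(\|Dd\|^3-\|Dt\|^3)=O(\|Dn\|),
\end{equation}
which is $o(\sigma^{-1/2})$.

(d) Late iterations with large $\sigma$ are very successful, so $\sigma$ is bounded. Each rejection multiplies $\sigma$ by at least $\gamma_1>1$, so rejections cannot continue forever.
\end{proof}

\subsection{Proof of Lemma \ref{lem:scaled}}\label{a3}
\begin{proof}
The sequence $\omega_k$ converges. Suppose that its limit is positive. Lemma \ref{lem:est}(a) gives $\|u\|\gtrsim\Delta\gtrsim\sigma^{-1/2}$, so $\alpha$ and $\hat n$ are $O(\sigma^{-1/2})$. By Lemma \ref{lem:est}(b) and \eqref{predlow}, $1-\rho\lesssim\sigma^{-1/2}$. By Lemma \ref{lem:est}(d), infinitely many steps with $\Delta\gtrsim1$ are accepted. Let $\varphi_{\rm low}$ be a lower bound for $\varphi(z_k)$. The nonnegative sequence $(\varphi(z_k)-\varphi_{\rm low})/\nu_k+\|c_k\|$ never increases, and it drops by at least $\eta_1\delta\Delta/3$ at each accepted step. This is a contradiction.

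Now let $c^*=0$ and let LICQ hold. The limit of $J$ has full row rank, so $\omega\asymp\|c\|$. If $c=0$, then $n=0$ and $\nu$ is unchanged. Otherwise the minimizer without bounds is $u=-J^T(\alpha r)$, and
\[
\|\alpha r\|\lesssim\|u\|\lesssim\|Ju\|\le2\|c\|\to0 .
\]
So $\hat n=-Y^q\alpha r=O(\|u\|)$ and the bounds are inactive. By \eqref{nbound} and Lemma \ref{lem:est}(a),
\[
\|Dn\|\lesssim\min\{\|c\|,(\|c\|/\sigma)^{1/2}\}\lesssim\Delta .
\]
The optimal value of \eqref{tang} is at most $\psi(n)=O(\|Dn\|)$. With \eqref{cubdiff}, this shows that $\tilde\nu$ is bounded above. Hence $\nu$ is eventually constant, the merit function is eventually nonincreasing, and $y^*>0$.

Suppose that $G=\nabla f+\mu As$ has a nonzero limit. The tangential direction $(-G,A^TG)$ has slope $-\|G\|^2$. By Lemma \ref{lem:est}(b)--(d), the merit function then drops by a fixed amount infinitely often, which is impossible. So $G\to0$.
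\end{proof}

\subsection{Proof of Lemma \ref{lem:center}}\label{a4}

We show that the tangential step centres the vanishing slacks. Viewing steps near a degenerate face as Newton steps for an analytic centre is an idea from affine scaling \cite{TM}. The contraction estimate below is of the type used in \cite{RV}.

\begin{proof}
Let $I:=\{j:y_j^*=0\}$, let $S:=Y_I^{-1}\mathrm{range}(A_I^T)$, and let $\theta$ be the orthogonal projection of $e\in\R^I$ onto $S$. For $v\in S$, define its \emph{lift} to be the tangential vector $\bar t$ with $\bar t_x=-(A_I^T)^\dagger Y_Iv$. The $I$-block of $D\bar t$ is $v$, and its other components are $o(\|v\|)$. By \eqref{bad}, $Dn=u=o(\sigma^{-1/2})$ and $\varphi(z_k)\to+\infty$. The normal bounds are eventually inactive, so $u=-\alpha J^Tr$ is orthogonal to $Dt$.

\emph{First, $\liminf\|\theta\|=0$.} Suppose not. The lift of $\theta$ has slope $-\mu\|\theta\|^2+o(\|\theta\|)$. By Lemma \ref{lem:est}(b)--(d), $\sigma$ is bounded and eventually $M\le-\epsilon$ for a fixed $\epsilon>0$. So only the second quotient in \eqref{nu} can raise $\nu$. By orthogonality its numerator is $O(\|u\|^2)$, and $\|u\|^3\lesssim\Delta$ by \eqref{nbound}. Hence $\nu\le1.5\tilde\nu\lesssim\Delta^{-1/3}$ whenever $\nu$ is raised.

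Since $g$ is affine, $\|c_k\|$ decreases monotonically to $\|c^*\|>0$, and
\[
\|c\|(\|c\|-\|c^*\|)\le c^T(c-c^*)=(Ac)^T(x-x^*)+(Yc)^TY^{-1}(y-y^*)\lesssim\omega .
\]
Moreover, $\omega\le\tilde\sigma\|u\|^2+\|J\|\|Ju\|\lesssim\Delta^{1/2}$ by \eqref{nbound}. Thus $\nu(\|c\|-\|c^*\|)\lesssim\Delta^{1/6}$ whenever $\nu$ is raised, and this product does not increase at other iterations. It therefore tends to zero, whether $\nu$ is raised finitely or infinitely often.

At an accepted step, $\Delta\le\|c\|-\|c^*\|$. So $\varphi-\varphi'=\ared-\nu\Delta\ge\eta_1\epsilon-o(1)$, which contradicts $\varphi(z_k)\to+\infty$.

\emph{Second, $\theta\to0$.} Consider accepted steps only. For these $d\to0$, so the bounds with $j\notin I$ are eventually inactive. Since $\beta\|Dt\|=O(1)$, the derivative of the objective of \eqref{tang} at $t$ along the lift of $v\in S$ is
\[
v^T\bigl((\mu+\beta)\hat t_I-\mu\theta\bigr)+o(\|v\|).
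\]
The choice $v=-\hat t_I\in S$ gives a feasible direction, so $\|\hat t_I\|\le\|\theta\|+o(1)$. If $\|\theta\|\le\tau/2$ and $k$ is large, no bound is active and the derivative vanishes for every $v\in S$. With $\vartheta=\mu/(\mu+\beta)\gtrsim\sigma^{-1/2}$, we obtain
\begin{equation}\label{dI}
\hat d_I=\vartheta(\theta+o(1)).
\end{equation}
Now $e-\theta\in S^\perp=Y_I\ker A_I$, so $(e+\hat d_I)\circ(e-\theta)\in(S')^\perp$. As $\|\theta'\|$ is the distance from $e$ to $(S')^\perp$,
\[
\|\theta'\|\le\|\theta-\hat d_I+\hat d_I\circ\theta\|\le(1-\vartheta)\|\theta\|+\vartheta\|\theta\|^2+o(\vartheta)\le(1-\vartheta/2)\|\theta\|+o(\vartheta).
\]
For each fixed $\epsilon\in(0,\tau/2]$, the inequality $\|\theta\|\le\epsilon$ thus persists once it holds at a sufficiently late iterate. By the first part, $\theta\to0$. Then \eqref{dI} and $d\to0$ give $\hat d\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:family}}\label{a5}
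\begin{proof}
(a) We have $w,y\to0$ and $b^Tc=\|b\|^2v+o(1)$, so $z\to0$ and $c\to\bar c$. The first column of $J$ is $b$, and the others are $O(\kappa)$. Hence $\omega=O(\kappa)$, $\|u\|^2=O(\kappa)$ and $r\to\bar c$. Conversely,
\[
\tilde\sigma\|u\|^2=\|J^Tr\|\ge\max\{w^{l-1}h^Tr,\ y_1^pr_1\}\gtrsim\kappa .
\]
The remaining formulas follow from $u=-\alpha J^Tr$.

(b) By \eqref{nbound}, $\Delta\gtrsim\kappa^{3/2}$. Since $\pred\ge0$, we have $\nu\Delta\ge M\gtrsim\eps$. As $R_f=0$, inequality \eqref{err} gives
\[
\pred-\ared\le o(\eps)+\nu\,o(\kappa^{3/2})=o(\nu\Delta),
\]
and \eqref{predlow} yields $\rho\ge1-o(1)$. From $n_v=-\alpha b^Tr$ and $r=c+Ju$ we get $(1+\alpha\|b\|^2)\,b^Tr=b^Tc+O(\kappa\|u\|)=O(\kappa)$. So $b^Tc'=b^Tr+b^TR_g=O(\kappa^{3/2})$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:trap}}\label{a6}
\begin{proof}
All limits are taken as $P\to0$. Since $q\ge p$, we have $\eps\le(Q+P^p)^{1/2}\to0$.

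\emph{The region.} From $Q\le\frac{11}{96}P$ we get $y_2,y_3\le y_1/7$, so $y_1\asymp P$. Put $\chi:=y_2/y_1$. From $\theta_1\to0$ and $\theta_2\to0$ we obtain
\[
\frac{y_2}{y_3}=1+\chi+o(1),\qquad \frac QP=\frac{\chi(2+\chi)}{1+2\chi}+o(1),\qquad w=\frac{K+o(1)}{\mu(1+4\chi)}\,y_2 .
\]
The middle function of $\chi$ is strictly increasing and equals $\frac{11}{96}$ at $\chi=\frac1{16}$. So $\chi\le\frac1{16}+o(1)$, and $K\ge10\mu$ gives
\begin{equation}\label{geo}
y_2\asymp y_3\asymp w\asymp Q,\qquad y_3\le(1+o(1))y_2,\qquad w\ge(8-o(1))y_2 .
\end{equation}
Thus \eqref{near} holds with $\kappa\asymp Q+P^p$. The bound on $b^Tc$ gives $v=O(P)$, so $\|z\|\asymp P$.

\emph{The normal step.} By Lemma \ref{lem:family}(a), $n_w$ and $\hat n$ are $O(\eps)$, so the normal bounds are inactive. As $q\ge1$, we have $3y_2^q+2y_3^q\le\frac57y_1^q$, and therefore
\begin{equation}\label{slope}
\nabla\varphi^Tn=\alpha\gamma\bigl(Kw+\mu(y_1^q-3y_2^q-2y_3^q)\bigr)+o(\eps)\asymp\eps .
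\end{equation}

\emph{The tangential step.} We have $t_y=-t_vb-wt_wh$, whose last two components are $-t_v$ and $t_v-wt_w$. By \eqref{geo}, $\|Dt\|\asymp\|\hat t\|\asymp|t_v|/Q+|t_w|$. Up to the constant $\nabla\varphi^Tn$, the objective of \eqref{tang} is the strictly convex function
\[
T(t_v,t_w)=\mu\theta_1t_v/y_2+\theta_2t_w+\tfrac\ell2(n_w+t_w)^2+\tfrac\mu2\|\hat n+\hat t\|^2+\tfrac13\sigma\|Dt\|^3 .
\]
Since $T(0,-n_w)=O(\eps^{7/4})$, its unconstrained minimizer satisfies $\|\hat n+\hat t\|^2\lesssim\eps^{7/4}+\eps^{3/4}\|\hat t\|$. Hence $Dt$ and $\hat d$ are $O(\eps^{3/4})$, and the bounds are inactive. It follows that $\eps'/\eps\to1$ and $\nabla\varphi^Tt=O(\eps^{3/2})$.

In \eqref{tkkt} we now have $\pi_i=\mu s_i'(1+O(\eps^{3/2}))$. Put $E:=\mu w\,h^Ts'-K=O(\eps^{3/4})$. The two components of \eqref{tkkt} and the definition of $\theta_2'$ give
\begin{equation}\label{fast}
\theta_1'=O(\eps^{3/2}),\qquad \ell d_w=-E+O(\eps^{3/2}),\qquad\theta_2'=E+\mu(h^Ts')\,d_w .
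\end{equation}

(a) If $|\Theta'|\le1$, the last relation and $h^Ts'\asymp1/w$ give $d_w=O(\eps^{3/4}w)$. So $\kappa'/\kappa\to1$ and $R_g=\frac12d_w^2h=o(\kappa^{3/2})$. By \eqref{slope}, Lemma \ref{lem:family}(b) applies. Thus the iteration is very successful and $|b^Tc'|\le\kappa'$. By \eqref{fast}, $|\theta_1'|\le\eps'$.

Since $\alpha\to\infty$, we have $t_w=d_w-n_w=\alpha\gamma w(1+o(1))$. The term $t_vb$ changes neither $P$ nor $Q$, so
\begin{align*}
P-P'&=\alpha\gamma\,(4w^2+y_1^{2p}-2y_3^{2p})(1+o(1)),\\
Q-Q'&=\alpha\gamma\,(w^2-3y_2^{2p}-2y_3^{2p})(1+o(1)).
\end{align*}
The errors are relative because, by $y_3\le y_1/7$ and \eqref{geo}, the positive terms dominate each bracket by a fixed factor. The first line gives the stated order of $P-P'$, and in particular $P'<\bar P$.

It remains to show that $\Lambda:=Q-\frac{11}{96}P$ stays nonpositive. Otherwise there are points with $P\to0$ and $\Lambda\le0<\Lambda'$. Along them $Q/P\to\frac{11}{96}$, because $\hat d\to0$. So $\chi\to\frac1{16}$ and $w\ge(\frac12-o(1))y_1$. Using $y_i^{2p}\le y_i^2$, we get
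\[
\frac{\Lambda-\Lambda'}{\alpha\gamma}\ge\tfrac{13}{24}w^2-5y_2^2-\tfrac{11}{96}y_1^2-o(y_1^2)
\ge\bigl(\tfrac{13}{96}-\tfrac5{256}-\tfrac{11}{96}-o(1)\bigr)y_1^2=\bigl(\tfrac1{768}-o(1)\bigr)y_1^2>0,
\]
a contradiction.

(b) As $h\ge0$, the hypothesis gives $\ell=\mu h^Ts'\,(1+O(\eps^{1/2}))$. Then \eqref{fast} yields $\theta_2'=O(\eps^{1/2}|E|+\eps^{3/2})=O(\eps^{5/4})$, so $\Theta'\to0$.

(c) For a small fixed $\varsigma>0$, we have $T(0,-\varsigma\theta_2)\le-\frac12\varsigma\eps^{3/2}$. At the minimizer, $T\ge\theta_2t_w-O(\eps^{7/4})$. As $\theta_2n_w=O(\eps^{7/4})$, we obtain $-\theta_2d_w\gtrsim\eps^{3/2}=\theta_2^2$. Since $h^Ts'\to\infty$, the last relation in \eqref{fast} gives $\theta_2'/\theta_2\to-\infty$.
\end{proof}

\end{document}
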